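# An elementary convergence proof for the least-square semismooth Newton method at strictly complementary solutions of second-order cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Chen proved that their Levenberg–Marquardt method for the second-order cone complementarity problem converges superlinearly to any accumulation point that is a strictly complementary solution satisfying a Schur-complement condition. The rate is quadratic if the data have locally Lipschitz derivatives. We give a short, self-contained proof of this theorem, and of their global convergence theorem, under the original hypotheses. It uses neither semismoothness nor a description of the B-subdifferential of the Fischer–Burmeister function. We also show by an example in the plane that their further claim of superlinear convergence under a local error bound is false without strict complementarity. With strict complementarity, the error bound and locally Lipschitz derivatives, we prove quadratic convergence for every regularization exponent in $[1,2]$.

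**Keywords:** second-order cone complementarity problem; Fischer–Burmeister function; Levenberg–Marquardt method; strict complementarity; local error bound

## 1. Introduction

Let $F,G:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The second-order cone complementarity problem (SOCCP) asks for $\zeta\in\mathbb R^n$ with

$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_q}$ and $\mathcal K^m=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{m-1}:x_1\ge\|x_2\|\}$. The corresponding blocks of $F$ and $G$ are written $F_i$ and $G_i$.

Following work of Kanzow and Petra [12] on the non-negative orthant, Pan and Chen [16] turned (1) into a least-square problem. Their construction uses the Fischer–Burmeister (FB) function

$$\phi_{\rm FB}(x,y)=(x^2+y^2)^{1/2}-(x+y),$$

with squares and roots as in Section 2. Put $\Phi_{\rm FB}=(\phi_{\rm FB}(F_i,G_i))_{i=1}^q$ and $g=(\langle F_i,G_i\rangle)_{i=1}^q$. For fixed $\rho_1,\rho_2\in(0,1)$, define

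$$\Phi=\begin{pmatrix}\rho_1\Phi_{\rm FB}\\ \rho_2\,g_+\end{pmatrix},\qquad \Psi=\tfrac12\|\Phi\|^2. \tag{2}$$

Pan and Chen minimize $\Psi$ by a Levenberg–Marquardt method and state three convergence theorems.

- Theorem 5.2 of [16] says that accumulation points are stationary. We prove it as Theorem 5.2.
- Theorem 5.3 of [16], which we take as the main theorem, gives convergence of the whole sequence, eventual unit steps, and a superlinear or quadratic rate. It assumes strict complementarity and a Schur-complement condition. We prove it at full strength as Theorem 5.4.
- Theorem 5.6 of [16] replaces these two assumptions by a local error bound and locally Lipschitz derivatives. This statement is false (Proposition 6.1). We prove it with strict complementarity added, and with a better rate, as Theorem 5.6.

The only earlier proof of the main theorem known to us is the one in [16]. It draws on the following ingredients:

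1. the strong semismoothness of $\phi_{\rm FB}$ [17] and a composition theorem for semismooth maps;
2. a case-by-case description of $\partial_B\phi_{\rm FB}$ [15];
3. a compactness lemma for inverses of generalized Jacobians, and a separate argument from [4] for convergence to an isolated solution;
4. a non-singularity theorem [15, Theorem 4.1];
5. the continuous differentiability of $\|\phi_{\rm FB}\|^2$ [3].

We dispense with the first three and prove the last two in a few lines each. Near a strictly complementary solution, every iteration is an ordinary Levenberg–Marquardt step for one fixed $C^1$ map with some of its last $q$ rows deleted. The first $n$ rows are never deleted, and they alone have a non-singular Jacobian. One estimate then gives all three conclusions of the theorem.

Several of the ideas are known. The smoothness of $\phi_{\rm FB}$ where $x^2+y^2$ is interior appears in [3,15]. Treating a non-smooth step as a step for an active smooth piece goes back to Kojima and Shindo [13]; see [8,11] for Levenberg–Marquardt methods. Hu et al. [10] use strict complementarity to obtain local smoothness in composite optimization. Our error bound theorem adapts the smooth theory of [6,18], and avoids singular value decompositions in the spirit of [2].

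As for notation, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\nabla F=(F')^{\rm T}$, and $a_+$ is the componentwise positive part. The solution set of (1), which is closed, is $S$. For a locally Lipschitz map $\Phi$, the B-subdifferential $\partial_B\Phi(\zeta)$ consists of all limits of $\Phi'(\xi^j)$ along points of differentiability $\xi^j\to\zeta$.

## 2. Preliminaries

We need only the basic algebra of $\mathcal K^m$ [7,9]. The Jordan product is

$$x\circ y=L_xy,\qquad L_x=\begin{pmatrix}x_1&x_2^{\rm T}\\ x_2&x_1I\end{pmatrix},$$

so that $x^2=x\circ x=(\|x\|^2,\,2x_1x_2)$. For $m=1$, products and roots are the usual ones. If $x\in\operatorname{int}\mathcal K^m$, then $L_x$ is positive definite and $x^2\in\operatorname{int}\mathcal K^m$.

Every $w\in\mathcal K^m$ has exactly one square root in $\mathcal K^m$. For $m\ge2$ it is

$$w^{1/2}=\sqrt{w_1-\|w_2\|}\;c_-+\sqrt{w_1+\|w_2\|}\;c_+,\qquad c_\pm=\tfrac12(1,\pm u), \tag{3}$$

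where $u$ is a unit vector with $w_2=\|w_2\|u$. On $\operatorname{int}\mathcal K^m$ this equals $(\tau,w_2/(2\tau))$, where $\tau>0$ and $2\tau^2=w_1+\sqrt{w_1^2-\|w_2\|^2}$. The root is therefore $C^\infty$ on the interior.

For $w=x^2+y^2$ and any unit vector $u$, expansion gives

$$w_1-\langle u,w_2\rangle=\|x_2-x_1u\|^2+\|y_2-y_1u\|^2. \tag{4}$$

Thus $w\in\mathcal K^m$, and $\phi_{\rm FB}$ is defined and continuous everywhere. Comparing first components in $z^2=x^2+y^2$ shows that

$$\|z\|^2=\|x\|^2+\|y\|^2\qquad\text{for } z=(x^2+y^2)^{1/2}. \tag{5}$$

**Lemma 2.1.** *Let $x,y\in\mathcal K^m$ and $\langle x,y\rangle=0$. Then $x^2+y^2=(x+y)^2$, and $\langle L_xv,L_yv\rangle\ge0$ for all $v\in\mathbb R^m$. If $x$ and $y$ are both non-zero, they lie on the boundary of $\mathcal K^m$.*

*Proof.* We may assume $x,y\ne0$, so that $x_1,y_1>0$. Equality holds throughout

$$0=x_1y_1+\langle x_2,y_2\rangle\ge x_1y_1-\|x_2\|\|y_2\|\ge0.$$

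Hence $x=x_1(1,u)$ and $y=y_1(1,-u)$ for a unit vector $u$, and $x\circ y=0$. Let $N=L_{(0,u)}$. Then $\|Nv\|^2=\langle u,v_2\rangle^2+v_1^2\le\|v\|^2$, and so

$$\langle L_xv,L_yv\rangle=x_1y_1\langle v+Nv,\,v-Nv\rangle\ge0.\qquad\blacksquare$$

At a solution of (1), the numbers $g_i$ are non-negative and sum to zero. Lemma 2.1 thus applies to every block, and $g$, $\Phi_{\rm FB}$ and $\Phi$ all vanish on $S$.

**Definition 2.2.** A square block matrix $Q$ has the *Cartesian P-property* if every $a\ne0$ has a block $a_i$ with $\langle a_i,(Qa)_i\rangle>0$. A solution $\zeta^*$ is *strictly complementary* if $F(\zeta^*)+G(\zeta^*)\in\operatorname{int}\mathcal K$.

## 3. Properties of the operator $\Phi$

Away from the origin, the only non-smooth part of $\phi_{\rm FB}$ is a Euclidean norm.

**Lemma 3.1.** *Near any non-zero point of $\mathbb R^m\times\mathbb R^m$, either $z=(x^2+y^2)^{1/2}$ is $C^\infty$, or there are $C^\infty$ functions $u,A,b$ of $(x,y)$ such that, with $c_-=\frac12(1,-u)$,*

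$$z=\|A\|\,c_-+b,\qquad \langle c_-,x+y\rangle=-\tfrac12\langle(u,u),A\rangle. \tag{6}$$

*Proof.* If $w=x^2+y^2$ is interior at the given point, the first case holds. Otherwise $\|w_2\|=w_1>0$ there. Nearby, put

$$u=w_2/\|w_2\|,\qquad A=(x_2-x_1u,\ y_2-y_1u),\qquad b=\sqrt{w_1+\|w_2\|}\;c_+.$$

The first identity follows from (3) and (4), and the second from $\|u\|=1$. ∎

**Proposition 3.2.** *The operator $\Phi$ is locally Lipschitz.*

*Proof.* By Lemma 3.1, $\phi_{\rm FB}$ is locally Lipschitz off the origin. It is positively homogeneous of degree one and the unit sphere is compact, so one local Lipschitz constant serves at all non-zero points. This constant is valid along every segment that misses the origin, and by continuity along every segment. Now compose with $F$ and $G$, and note that $g_+$ is locally Lipschitz. ∎

In particular, $\partial_B\Phi$ has non-empty values and is locally bounded. To describe it near a solution, drop the positive part in (2) and put

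$$f=\begin{pmatrix}\rho_1\Phi_{\rm FB}\\ \rho_2\,g\end{pmatrix}.$$

This map vanishes on $S$, and $\|\Phi\|\le\|f\|$.

**Lemma 3.3.** *Let $\zeta^*$ be a strictly complementary solution. There is an open ball $U$ centred at $\zeta^*$ with the following properties.*

(a) *On $U$, the map $f$ is $C^1$, $\|f\|\le1$, and $\|f'\|\le M$ for some constant $M$. If $F'$ and $G'$ are Lipschitz near $\zeta^*$, then $f'$ is Lipschitz on $U$.*

(b) *For each $\zeta\in U$ and $H\in\partial_B\Phi(\zeta)$ there is $D=\operatorname{diag}(I_n,\theta_1,\dots,\theta_q)$, with $\theta_i\in\{0,1\}$, such that*

$$\Phi(\zeta)=Df(\zeta),\qquad H=Df'(\zeta). \tag{7}$$

*In particular, $\|Hv\|\ge\rho_1\|\Phi_{\rm FB}'(\zeta)v\|$ for all $v$.*

*Proof.* At $\zeta^*$, each $F_i^2+G_i^2=(F_i+G_i)^2$ is interior. Near $\zeta^*$, the map $f$ is therefore a $C^\infty$ function of $(F,G)$, which gives (a).

Suppose that $\Phi$ is differentiable at $\zeta\in U$ and $H=\Phi'(\zeta)$. Take $\theta_i=1$ if $g_i(\zeta)>0$, and $\theta_i=0$ otherwise. In the second case $\zeta$ minimizes $(g_i)_+$, whose derivative at $\zeta$ is thus zero. So (7) holds. For general $\zeta$ and $H$, take a sequence defining $H$, pass to a subsequence on which $D$ is constant, and take limits. ∎

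For a strictly complementary solution $\zeta^*$, partition $\{1,\dots,q\}$ into

$$\mathcal I=\{i:F_i(\zeta^*)=0\},\qquad \mathcal J=\{i:G_i(\zeta^*)=0\},$$

and the set $\mathcal B$ of remaining indices. By Lemma 2.1, these are the index sets of [16, (21)]. The hypothesis of [16, Theorems 3.5 and 5.3] is the following, where requirements on empty blocks are vacuous.

**Condition R.** The matrix $\nabla G(\zeta^*)$ is invertible. For $P=\nabla G(\zeta^*)^{-1}\nabla F(\zeta^*)$, the block $P_{\mathcal{II}}$ is non-singular, and $\widehat P=P_{\mathcal{BB}}-P_{\mathcal{BI}}P_{\mathcal{II}}^{-1}P_{\mathcal{IB}}$ has the Cartesian P-property.

The next result is due to Pan and Chen [15]. We reduce it to the linearization of $x\circ y=0$ familiar from interior point methods [1], and then use the usual Schur-complement elimination.

**Theorem 3.4.** *If $\zeta^*$ is a strictly complementary solution satisfying Condition R, then $\Phi_{\rm FB}'(\zeta^*)$ is non-singular.*

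*Proof.* Put $x=F(\zeta^*)$ and $y=G(\zeta^*)$, and read all Jordan operations blockwise. Differentiating $(\Phi_{\rm FB}+F+G)^2=F^2+G^2$ at $\zeta^*$ gives

$$L_{x+y}\,\Phi_{\rm FB}'=-(L_yF'+L_xG').$$

It suffices to show that the transpose of the right-hand side is injective. Suppose it annihilates $v$, and put $a=L_yv$ and $b=L_xv$. Then

$$Pa=-b,\qquad a_{\mathcal J}=0,\qquad b_{\mathcal I}=0.$$

The $\mathcal I$-rows give $a_{\mathcal I}=-P_{\mathcal{II}}^{-1}P_{\mathcal{IB}}a_{\mathcal B}$, and the $\mathcal B$-rows then give $\widehat Pa_{\mathcal B}=-b_{\mathcal B}$. Since $\langle a_i,b_i\rangle\ge0$ for every $i$ by Lemma 2.1, the Cartesian P-property forces $a_{\mathcal B}=0$. Hence $a=0$ and $b=0$. Thus $L_{x+y}v=0$, and $v=0$ because $x+y$ is interior. ∎

## 4. Properties of the merit function $\Psi$

We need just one property of $\Psi$. The differentiability of $\|\phi_{\rm FB}\|^2$ is a theorem of Chen and Tseng [3], for which Lemma 3.1 gives a short proof.

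**Proposition 4.1.** *The function $\Psi$ is $C^1$, and $\nabla\Psi(\zeta)=H^{\rm T}\Phi(\zeta)$ for all $\zeta\in\mathbb R^n$ and $H\in\partial_B\Phi(\zeta)$.*

*Proof.* By (5),

$$\|\phi_{\rm FB}(x,y)\|^2=\|x\|^2+\|y\|^2+\|x+y\|^2-2\langle z,x+y\rangle.$$

Near a non-zero point, either $z$ is smooth or, by (6),

$$\langle z,x+y\rangle=\langle b,x+y\rangle-\tfrac12\big\langle(u,u),\,\|A\|A\big\rangle.$$

The map $A\mapsto\|A\|A$ is $C^1$, so $\|\phi_{\rm FB}\|^2$ is $C^1$ off the origin. By homogeneity it is $O(\|(x,y)\|^2)$ and its gradient is $O(\|(x,y)\|)$, so it is $C^1$ at the origin too. As $t\mapsto t_+^2$ is $C^1$, so is $\Psi$.

The identity $\nabla\Psi=(\Phi')^{\rm T}\Phi$ holds wherever $\Phi$ is differentiable. Taking limits gives the stated formula. ∎

## 5. Algorithm and convergence

Here is the method of [16], with its rule (34) for the regularization parameter and with stopping tolerance zero.

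**Algorithm 5.1.** Fix $\zeta^0\in\mathbb R^n$, $\eta,\beta\in(0,1)$, $\sigma\in(0,\frac12)$, $p_1,p_2>0$ and $\varrho\in[1,2]$. For $k=0,1,\dots$, do the following.

(S.1) Stop if $\nabla\Psi(\zeta^k)=0$.

(S.2) Pick any $H_k\in\partial_B\Phi(\zeta^k)$ and compute $d^k$ from

$$(H_k^{\rm T}H_k+\nu_kI)d^k=-\nabla\Psi(\zeta^k),\qquad \nu_k=\min\{p_1,\,p_2\|\Phi(\zeta^k)\|^\varrho\}. \tag{8}$$

(S.3) Take $t_k=1$ if

$$\|\Phi(\zeta^k+d^k)\|\le\eta\|\Phi(\zeta^k)\|. \tag{9}$$

Otherwise let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

$$\Psi(\zeta^k+td^k)\le\Psi(\zeta^k)+\sigma t\,\nabla\Psi(\zeta^k)^{\rm T}d^k. \tag{10}$$

(S.4) Put $\zeta^{k+1}=\zeta^k+t_kd^k$.

If $\nabla\Psi(\zeta^k)\ne0$, then $\nu_k>0$ and $d^k$ is a descent direction. So the iteration is well defined and $\Psi(\zeta^k)$ decreases. As in [16], the theorems concern runs that do not stop.

**Theorem 5.2.** *If $\zeta^*$ is an accumulation point of a sequence generated by Algorithm 5.1, then $\nabla\Psi(\zeta^*)=0$.*

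*Proof.* Otherwise, choose a closed ball $B$ about $\zeta^*$ on which $\nabla\Psi$, and hence $\Psi$, does not vanish. For $\zeta^k\in B$, the eigenvalues of $H_k^{\rm T}H_k+\nu_kI$ lie in a fixed compact subset of $(0,\infty)$. For these $k$, therefore, $\|d^k\|\le C$ and $\nabla\Psi(\zeta^k)^{\rm T}d^k\le-c$ with fixed $C,c>0$.

Since $\nabla\Psi$ is uniformly continuous on bounded sets, there is $\tau\in(0,1]$ such that (10) holds for all these $k$ and all $t\in(0,\tau]$. Thus $t_k\ge\beta\tau$, and every step from $B$ lowers $\Psi$ by at least

$$\min\{\sigma\beta\tau c,\ (1-\eta^2)\min\nolimits_B\Psi\}>0.$$

There are infinitely many such steps, which contradicts $\Psi\ge0$. ∎

Both local theorems rest on the next estimate. From now on, $\nu$ and $d$ denote the quantities that (8) assigns to a point $\zeta$ with $\Phi(\zeta)\ne0$ and a matrix $H\in\partial_B\Phi(\zeta)$. All $O$- and $o$-estimates are uniform in $H$.

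**Lemma 5.3.** *In the setting of Lemma 3.3, let $\zeta\in U$ with $\Phi(\zeta)\neq0$, and let $s\in S\cap U$. Put*

$$r=\Phi(\zeta)+H(s-\zeta),\qquad e=\zeta+d-s,\qquad \omega=\max_{\xi\in[\zeta,s]}\|f'(\xi)-f'(\zeta)\|.$$

*Then $\|r\|\le\omega\|\zeta-s\|$. If $\|He\|\ge\mu\|e\|$ for some $\mu>0$, then*

$$\mu^2\|e\|\le M\big(p_2\|\zeta-s\|+\omega\big)\|\zeta-s\|. \tag{11}$$

*Proof.* By (7) and $f(s)=0$, we have $r=D[f(\zeta)+f'(\zeta)(s-\zeta)-f(s)]$, which gives the first bound. By (8) and Proposition 4.1,

$$(H^{\rm T}H+\nu I)e=\nu(\zeta-s)-H^{\rm T}r.$$

The inner product with $e$ yields $\mu^2\|e\|\le\nu\|\zeta-s\|+M\|r\|$. Finally, $\nu\le p_2\|f(\zeta)\|\le p_2M\|\zeta-s\|$. ∎

We can now prove the main theorem.

**Theorem 5.4** ([16, Theorem 5.3])**.** *Let $\zeta^*$ be an accumulation point of a sequence $\{\zeta^k\}$ generated by Algorithm 5.1. Assume that $\zeta^*$ is a strictly complementary solution of (1) satisfying Condition R. Then:*

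(a) *$\zeta^k\to\zeta^*$;*

(b) *$t_k=1$ for all large $k$, and the convergence is Q-superlinear;*

(c) *the convergence is Q-quadratic if $F'$ and $G'$ are Lipschitz near $\zeta^*$.*

*Proof.* By Theorem 3.4, the continuity of $\Phi'_{\rm FB}$ and Lemma 3.3(b), there is $\mu>0$ such that $\|Hv\|\ge\mu\|v\|$ for all $v$, all $\zeta$ near $\zeta^*$ and all $H\in\partial_B\Phi(\zeta)$. Apply Lemma 5.3 with $s=\zeta^*$. As $\zeta\to\zeta^*$ we have $\omega\to0$, so

$$\|\zeta+d-\zeta^*\|=o(\|\zeta-\zeta^*\|). \tag{12}$$

For $\zeta$ near $\zeta^*$, moreover,

$$\|\Phi(\zeta+d)\|\le M\|\zeta+d-\zeta^*\|,\qquad \|\Phi(\zeta)\|=\|H(\zeta-\zeta^*)+r\|\ge(\mu-\omega)\|\zeta-\zeta^*\|.$$

Hence there is a ball about $\zeta^*$ in which every step passes the test (9) and at least halves the distance to $\zeta^*$. Some iterate enters this ball, and all later iterates stay in it. Together with (12), this proves (a) and (b).

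In case (c) we have $\omega=O(\|\zeta-\zeta^*\|)$, so (11) gives $\|\zeta^{k+1}-\zeta^*\|=O(\|\zeta^k-\zeta^*\|^2)$. ∎

The further hypothesis $\nu_k=O(\|\Phi(\zeta^k)\|)$ listed in [16, Theorem 5.3(c)] holds automatically by (8).

We next replace Condition R by the error bound of [16, Assumption 5.4], which allows non-isolated solutions.

**Assumption 5.5.** There is $\kappa>0$ such that $\kappa\operatorname{dist}(\zeta,S)\le\|\Phi(\zeta)\|$ for all $\zeta$ near $\zeta^*$.

**Theorem 5.6.** *Let $\zeta^*$ be an accumulation point of a sequence $\{\zeta^k\}$ generated by Algorithm 5.1, with any $\varrho\in[1,2]$. Assume that $\zeta^*$ is a strictly complementary solution, that $F'$ and $G'$ are Lipschitz near $\zeta^*$, and that Assumption 5.5 holds. Then $t_k=1$ for all large $k$, and $\zeta^k\to\zeta^*$ Q-quadratically.*

*Proof.* By (5),

$$2\langle x,y\rangle=\|x+y\|^2-\|z\|^2=-\langle\phi_{\rm FB}(x,y),\,z+x+y\rangle.$$

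So $\|\Phi\|=O(\|\Phi_{\rm FB}\|)$ near $\zeta^*$, and there is $\mu>0$ with

$$\rho_1\|\Phi_{\rm FB}(\xi)\|\ge2\mu\operatorname{dist}(\xi,S)\qquad\text{for all $\xi$ near }\zeta^*. \tag{13}$$

Let $\zeta$ be near $\zeta^*$ with $\Phi(\zeta)\neq0$. Let $\bar\zeta\in S$ be nearest to $\zeta$, and put $\delta=\|\zeta-\bar\zeta\|\le\|\zeta-\zeta^*\|$. Then $\nu\ge p_2\|\Phi(\zeta)\|^2\ge p_2\kappa^2\delta^2$. The vector $d$ minimizes $v\mapsto\|\Phi(\zeta)+Hv\|^2+\nu\|v\|^2$. Comparing with $v=\bar\zeta-\zeta$ and using the first bound of Lemma 5.3, we get $\nu\|d\|^2\le O(\delta^4)+\nu\delta^2$. Thus $\|d\|=O(\delta)$.

Now let $s\in S$ be nearest to $\zeta+d$, and put $e=\zeta+d-s$. Since $\|e\|\le\delta+\|d\|$, the segment $[s,\zeta+d]$ lies within $O(\delta)$ of $\zeta$. By Lemma 3.3 and (13), for $\zeta$ close enough to $\zeta^*$,

$$\|He\|\ge\rho_1\|\Phi_{\rm FB}'(\zeta)e\|\ge\rho_1\|\Phi_{\rm FB}(\zeta+d)\|-O(\delta)\|e\|\ge\mu\|e\|.$$

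Hence (11) gives $\operatorname{dist}(\zeta+d,S)=\|e\|=O(\delta^2)$. Also $\|\Phi(\zeta+d)\|\le M\|e\|\le\eta\kappa\delta$ for small $\delta$, so (9) holds.

Write $\delta_k=\operatorname{dist}(\zeta^k,S)$. We have shown that there are $R,C>0$ such that $\|\zeta^k-\zeta^*\|<R$ implies

$$t_k=1,\qquad \|d^k\|\le C\delta_k,\qquad \delta_{k+1}\le C\delta_k^2\le\delta_k/2. \tag{14}$$

Choose $k_0$ with $(1+2C)\|\zeta^{k_0}-\zeta^*\|<R$. By induction, (14) holds for all $k\ge k_0$, because the steps from $k_0$ on have total length at most $2C\delta_{k_0}$. The sequence therefore converges, and its limit must be the accumulation point $\zeta^*$. Finally,

$$\|\zeta^{k+1}-\zeta^*\|\le\sum_{j>k}\|d^j\|\le2C\delta_{k+1}\le2C^2\|\zeta^k-\zeta^*\|^2.\qquad\blacksquare$$

## 6. A counterexample

Theorem 5.6 of [16] asserts superlinear convergence, and quadratic convergence if $\varrho=2$, under the hypotheses of our Theorem 5.6 without strict complementarity. The example below refutes this. Its mechanism is the classical zigzag of relaxation methods for linear inequalities [14]. It is consistent with the general theory of non-smooth equations, which imposes further conditions such as error bounds for the individual smooth pieces [5,8,11].

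**Proposition 6.1.** *For every admissible choice of $\rho_1,\rho_2,\eta,\beta,\sigma,p_1,p_2,\varrho$, there is a problem (1) with $\mathcal K=\mathbb R_+^2$ and polynomial $F,G$ that has the following properties. The origin is a solution at which Assumption 5.5 holds. From suitable points arbitrarily near the origin, Algorithm 5.1 generates an infinite sequence with*

$$\zeta^k\to0,\qquad \inf_k\frac{\|\zeta^{k+1}\|}{\|\zeta^k\|}>0.$$

*Proof.* Put $\gamma=\eta/2$, and choose unit vectors $a_1,a_2\in\mathbb R^2$ with $\langle a_1,a_2\rangle=-\gamma$. Define

$$h_i(\zeta)=\langle a_i,\zeta\rangle-2p_2\|\zeta\|^2,\qquad h=(h_1,h_2),\qquad F\equiv0,\qquad G=-\frac{h}{2\rho_1}.$$

Since $\phi_{\rm FB}(0,y)=2(-y)_+$ for scalars, we have

$$\Phi=\big((h_1)_+,(h_2)_+,0,0\big),\qquad S=\{\zeta:h(\zeta)\le0\}.$$

By the inverse function theorem, $h$ is a bi-Lipschitz map from a neighbourhood $V$ of $0$ onto a ball centred at $0$. For $\zeta\in V$, the point $h^{-1}(\min\{h(\zeta),0\})$ belongs to $S$ and lies within $O(\|\Phi(\zeta)\|)$ of $\zeta$. So Assumption 5.5 holds.

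Say that $\zeta\in V$ has *level* $\alpha>0$ if, for some ordering $(i,j)$ of $\{1,2\}$,

$$h_i(\zeta)=\alpha,\qquad -\gamma\alpha/4\le h_j(\zeta)<0.$$

Such points exist for every small $\alpha$. They satisfy $\|\Phi(\zeta)\|=\alpha$, and $\|\zeta\|/\alpha$ lies between two positive constants.

At such a point $\Phi$ is smooth. The only non-zero row of $H$ is $v^{\rm T}$, where $v=\nabla h_i(\zeta)=a_i+O(\alpha)$. For small $\alpha$ we have $\nabla\Psi(\zeta)=\alpha v\ne0$ and $0<\nu\le p_2\alpha$, and

$$d=-\frac{\alpha v}{\|v\|^2+\nu}=-\alpha a_i+O(\alpha^2).$$

Consequently, for all sufficiently small $\alpha$,

$$h_i(\zeta+d)=\frac{\alpha\nu}{\|v\|^2+\nu}-2p_2\|d\|^2\in[-3p_2\alpha^2,\,0),$$

$$\alpha':=h_j(\zeta+d)=h_j(\zeta)+\gamma\alpha+O(\alpha^2)\in[\gamma\alpha/2,\ \eta\alpha].$$

Thus $\|\Phi(\zeta+d)\|=\alpha'$, and the full step passes (9). For small $\alpha$ we also have $\zeta+d\in V$ and $3p_2\alpha^2\le\gamma\alpha'/4$. So $\zeta+d$ has level $\alpha'$, with $i$ and $j$ exchanged.

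Starting from any point of sufficiently small level, induction gives levels $\alpha_k$ with $\gamma/2\le\alpha_{k+1}/\alpha_k\le\eta$ for all $k$. Since $\|\zeta^k\|$ is comparable to $\alpha_k$, the result follows. ∎

The example locates the error in [16]. The proof of Lemma 5.5 there uses the bound

$$\|\Phi(\zeta^k+d^k)-\Phi(\zeta^k)-H_kd^k\|=O(\|d^k\|^2).$$

Strong semismoothness gives such a bound when one endpoint is fixed and the Jacobian is taken at the other. It gives no uniform bound when both endpoints move. In the example, the left-hand side is at least $\gamma\alpha_k/2$, whereas $\|d^k\|=O(\alpha_k)$.

## 7. Conclusion

The global convergence theorem of Pan and Chen, and their local theorem under strict complementarity and Condition R, follow from the square root formula and elementary calculus. For data with locally Lipschitz derivatives, the same one-step estimate gives quadratic convergence when Condition R is replaced by a local error bound. Strict complementarity cannot simply be omitted from that result, even for polynomial problems on $\mathbb R^2_+$.
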